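\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{The Smoothed Complexity of Bilevel Optimization with a Low-Dimensional and Non-Convex Lower Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the lower level of a bilevel problem is non-convex, the leader's objective can be discontinuous, and its minimizers can lie on the jumps. Existing finite-time guarantees either exclude this by assumption or concern a surrogate problem. We show that one random scalar can replace such assumptions. Add $\sigma$ times the upper-level objective to the lower-level objective, with $\sigma$ uniform on $[0,\rho)$. If the data have Lipschitz derivatives of order $p\ge2$, then a point close to an $\epsilon$-stationary point of the exact hyperobjective of this problem can be found by querying
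\[
O\big(\rho^{-1/(p-1)}\,\epsilon^{-(p+1)/(p-1)}\big)
\]
upper-level points. Each is queried on a lower-level grid whose size is polynomial when the lower-level dimension is fixed. Neither count depends on the upper-level dimension. We prove a matching lower bound for all randomized algorithms, already with two lower-level variables. For $p=1$, exponentially many queries are necessary. The upper bound extends to Gaussian noise on the coefficients of the lower-level objective. These results count queries, and the computational task remains NP-hard. We also give a proximal perturbation under which polynomially many convex programs suffice.
\end{abstract}

\section{Introduction}
In bilevel optimization a leader chooses $x$ and a follower answers with an optimal $y$. We study the optimistic problem
\begin{equation}\label{eq:blo}\tag{BLO}
\min_{x\in\X}\ \phi(x):=\min\Big\{f(x,y):\ y\in\arg\min_{y'\in\Y}g(x,y')\Big\},
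\end{equation}
where $\X\subset\R^n$ and $\Y\subset\R^m$. The lower-level (LL) problem is constrained and non-convex, and its dimension $m$ is small. The upper-level (UL) dimension $n$ may be large. We call $\phi$ the \emph{hyperobjective}.

Jiang, Tsaknakis, Khanduri and Hong \cite{source} singled out this regime because a grid on $\Y$ gives access to the global LL value. Their algorithm finds stationary points of a discretized penalty problem. They relate the global solutions of their discretization to those of a relaxation of \eqref{eq:blo}, assuming convex LL sublevel sets and an error bound. They leave \eqref{eq:blo} itself aside, since a slight relaxation can enlarge its feasible set drastically. This raises the question that we address: \emph{does a small LL dimension let us reach stationary points of the exact problem, at a cost independent of $n$?}

In the worst case it does not. We show that it does for most problems on every segment of the form
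\begin{equation}\label{eq:pert}\tag{BLO-$\sigma$}
\min_{x\in\X}\ \phi_\sigma(x):=\min_{y\in S_\sigma(x)}f(x,y),\qquad
S_\sigma(x):=\arg\min_{y\in\Y}\ \{g(x,y)+\sigma f(x,y)\},
\end{equation}
with $0\le\sigma<\rho$. The weight $\sigma$ is drawn at random, as in smoothed analysis \cite{st}, and the algorithm cannot choose it. The follower still solves its problem exactly and globally.

The perturbation does not remove discontinuities. For example, let $\X=\Y=[-1,1]$, $f=x+y$ and $g=xy$. Then $\phi_\sigma(x)$ equals $x+1$ for $x<-\sigma$ and $x-1$ for $x\ge-\sigma$. For every $\sigma\in[0,1)$ the minimizer lies on the jump.

\subsection{Motivating Applications}
Both applications come from \cite{source}.

\noindent\textbf{Toll Setting Problem.}
The leader sets tolls $x$ and has $f=-\langle x,y\rangle$. Suppose the flow $y$ minimizes $\langle x,y\rangle$ plus a non-convex travel cost. In \eqref{eq:pert}, users discount the tolls by a fraction $\sigma$.

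\noindent\textbf{Ensemble Learning.}
The leader picks regularization weights and the follower fits the weights of a few base models. In \eqref{eq:pert}, the validation loss enters training with weight $\sigma$.

In both cases $f$ and $g$ are affine in $x$, and our method returns approximate \emph{global} solutions by linear programming.

\subsection{Related Work}
Finite-time guarantees for the hyperobjective are known under LL strong convexity \cite{gw} and under error bounds or Polyak--\L ojasiewicz conditions \cite{kwon,cxz,cls}. Morse conditions give convergence along branches of LL local minimizers \cite{morse}. The closest recent result is that of Yang, Jiang and Yue \cite{yjy}. They allow non-convex LL problems with several solutions and prove Clarke and Goldstein stationarity, assuming definable data and a locally Lipschitz hyperobjective. The example above violates the latter assumption.

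Other work changes the problem being solved. It uses a gap-function reformulation \cite{ait}, replaces LL optimality by second-order stationarity \cite{probe}, or smooths the response of an algorithmic follower \cite{corr}. Royset \cite{royset} gives a lifted formulation with asymptotic stability guarantees. On the negative side, smooth bilevel problems can encode general lower semicontinuous minimization \cite{hard}, and small hypergradients can be out of reach even for a convex LL \cite{cxz}. To our knowledge, no earlier result bounds the cost of approaching a stationary point of a general discontinuous hyperobjective independently of $n$.

Several of our ingredients are known.
\begin{itemize}
\item Perturbing the follower by a multiple of the leader's objective is Molodtsov's method \cite{mol,lm}. A similar transfer is used in contract design, with a square-root loss \cite{drt}.
\item The penalty function is written as a difference quotient of value functions in \cite{kwon,yjy}.
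\item Obtaining estimates at most values of a parameter from monotonicity is Struwe's trick \cite{struwe}.
\item Solving one convex program per follower action is the method of \cite{cs}.
\item Our lower bounds reveal hidden directions one at a time, as in \cite{cdhs}, and hide a descent cone, as in \cite{ks}.
\end{itemize}

\subsection{Contributions}
\begin{enumerate}
\item We give a discretization method that finds a near-stationary point of $\phi_\sigma$ with $O(\rho^{-1/(p-1)}\epsilon^{-(p+1)/(p-1)})$ UL queries (Theorem \ref{thm:upper}). It needs no convexity, error bound, constraint qualification or continuity of $\phi_\sigma$. It also handles Gaussian perturbations of $g$ while seeing only the perturbed data (Corollary \ref{cor:gauss}).
\item We prove that this bound is optimal in both $\epsilon$ and $\rho$, for every $p\ge2$ (Theorem \ref{thm:lower}). With $s=p+1$, the optimal single-level rate is $\epsilon^{-s/(s-1)}$ \cite{birgin,cdhs}. Our rate is the same expression with $s/2$ in place of $s$, so a general follower costs exactly half of the smoothness.
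\item With Lipschitz gradients only, which is the setting of \cite{source}, we show that $e^{\Omega(n)}$ queries are needed (Theorem \ref{thm:limits}).
\item We show that the task is NP-hard in spite of its low query complexity (Theorem \ref{thm:limits}). Under a proximal perturbation it reduces to polynomially many convex programs (Theorem \ref{thm:convex}).
\end{enumerate}

\section{Bilevel Perturbation Approach}\label{sec:approach}
Throughout, $0<\rho\le1$, derivatives are measured in operator norm, and $B(x,r):=\{x'\in\X:\|x'-x\|\le r\}$.

\begin{assumption}\label{ass}
For an integer $p\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $\X$ is convex and compact. $\Y$ is compact, and $\|y\|\le D$ on $\Y$.
\item[(b)] $f$ and $g$ are continuous, and $\max f-\min f\le\Delta$.
\item[(c)] $f(x,\cdot)$ and $g(x,\cdot)$ are $L_0$-Lipschitz for every $x$.
\item[(d)] $f(\cdot,y)$ and $g(\cdot,y)$ have $L$-Lipschitz derivatives of order $p$ for every $y$.
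\end{enumerate}
\end{assumption}

\subsection{Perturbed Value Function and Its Properties}
For real $s$ and $\sigma$, and a step $\tau>0$, define
\[
V_s(x):=\min_{y\in\Y}\{g(x,y)+sf(x,y)\},\qquad
Q_s(x):=\frac{V_{s+\tau}(x)-V_s(x)}{\tau},\qquad
\bar\phi_\sigma(x):=\max_{y\in S_\sigma(x)}f(x,y).
\]
Thus $\bar\phi_\sigma$ is the pessimistic hyperobjective. The function $Q_0$ is the usual penalty $f+(g-V_0)/\tau$, minimized over $y$.

Let $y^{(1)},\dots,y^{(k)}\in\Y$ cover $\Y$ with radius $\omega$. A maximal $\omega$-separated set does so with $k\le(1+2D/\omega)^m$. Given a center $\bar x$, let $\hat f$ and $\hat g$ be the Taylor polynomials of order $p$ in $x$ at $\bar x$. Put
\[
\hat V_s(x;\bar x):=\min_{i\le k}\{\hat g(x,y^{(i)})+s\hat f(x,y^{(i)})\},\qquad
\hat Q_s:=\frac{\hat V_{s+\tau}-\hat V_s}{\tau}.
\]

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, the following hold.
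\begin{enumerate}
\item[(a)] If $\sigma\le s$ and $s+\tau\le\sigma'$, then $\bar\phi_{\sigma'}\le Q_s\le\phi_\sigma$ on $\X$.
\item[(b)] If $\sigma>0$ and $y\in S_\sigma(x)$, then $f(x,y)\le\phi(x)$ and $g(x,y)-V_0(x)\le\sigma\Delta$.
\item[(c)] If $0\le s\le2$ and $x\in B(\bar x,r)$, then
\[
|\hat V_s(x;\bar x)-V_s(x)|\le\eta:=3\Big(\frac{Lr^{p+1}}{(p+1)!}+L_0\omega\Big).
\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:approach}. \end{proof}

\subsection{Approximate Solutions}
\begin{definition}
A point $\hat x\in\X$ is \emph{$\epsilon$-stationary} if
\[
\liminf_{x'\to\hat x,\ x'\in\X}\frac{\phi_\sigma(x')-\phi_\sigma(\hat x)}{\|x'-\hat x\|}\ge-\epsilon .
\]
A point of $\X$ is an \emph{$(\epsilon,r)$-solution} of \eqref{eq:pert} if it is within distance $r$ of an $\epsilon$-stationary point.
\end{definition}
This is the kind of near-stationarity used for weakly convex functions \cite{dd}. Unlike Goldstein stationarity, it does not average gradients from different points. We obtain it by bounding the \emph{local gap}
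\[
G_\sigma(x):=\bar\phi_\sigma(x)-\min_{x'\in B(x,r)}\phi_\sigma(x')\ \ge0 .
\]
The gap compares the worst optimal response at $x$ with the best optimal response anywhere in the ball.

\begin{lemma}\label{lem:gap}
If $G_\sigma(x)\le\epsilon r/4$, then $x$ is an $(\epsilon,r)$-solution. More precisely, at some $\hat x\in B(x,r/2)$ the function $\phi_\sigma$, extended by $+\infty$ outside $\X$, has a Fr\'echet subgradient of norm at most $\epsilon$.
\end{lemma}
\begin{proof} See Appendix \ref{app:approach}. \end{proof}

A small gap is also informative about the unperturbed problem. By Proposition \ref{prop}(b), every $y\in S_\sigma(x)$ is $\rho\Delta$-optimal for the original follower and satisfies $f(x,y)\le\min_{B(x,r)}\phi+G_\sigma(x)$.

\section{Algorithm and Convergence Results}\label{sec:alg}
The function $Q_\sigma$ can be approximated from finitely many queries, but it may be far below $\phi_\sigma$. By Proposition \ref{prop}(a), any value of $Q_\sigma$ is achieved in the exact problem once $\sigma$ is increased by $\tau$. The algorithm therefore increases the weight while it descends. The total decrease is bounded, so at most weights little is left to gain nearby.

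A \emph{round} queries $f$, $g$ and their $x$-derivatives up to order $p$ at one UL point and all grid points.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1} (Value function sweep)\\[3pt]
\textbf{Step 0: Initialization.} Choose $N$, $r$ and a grid of radius $\omega$. Set $\tau=\rho/N$ and pick $x_0=x_1\in\X$.\\[3pt]
\textbf{Step 1: Sweep.} For $j=0,\dots,N-1$, make one round at $x_j$ and compute
\[
x_{j+2}\in\arg\min_{x\in B(x_j,r)}\hat Q_{(j+1)\tau}(x;x_j).
\]
\textbf{Step 2: Output.} For $\sigma\in[j\tau,(j+1)\tau)$, return $x(\sigma):=x_j$.
}}
\end{center}
The sweep is deterministic and does not use $\sigma$, so one run serves all weights.

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{ass} holds and $\sigma$ is uniform on $[0,\rho)$.
\begin{enumerate}
\item For all $N$, $r$ and $\omega$,
\[
\E\,G_\sigma(x(\sigma))\le\frac{2\Delta}{N}+\frac{4\eta N}{\rho}.
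\]
\item Let $p\ge2$, $\epsilon>0$ and $\beta\in(0,1)$. Choose
\begin{equation}\label{eq:param}
0<r\le\Big(\frac{\rho\beta^2\epsilon^2}{2^{10}L\Delta}\Big)^{\frac1{p-1}},\qquad
N=\Big\lceil\frac{16\Delta}{\beta\epsilon r}\Big\rceil,\qquad
\omega=\frac{Lr^{p+1}}{6L_0}.
\end{equation}
With probability at least $1-\beta$ we have $G_\sigma(x(\sigma))\le\epsilon r/4$, so $x(\sigma)$ is an $(\epsilon,r)$-solution of \eqref{eq:pert}. For fixed $\beta$ and the largest allowed $r$,
\[
N=O\Big(1+\Delta^{\frac p{p-1}}\,(L/\rho)^{\frac1{p-1}}\,\epsilon^{-\frac{p+1}{p-1}}\Big).
\]
\item Let $f$ and $g$ be affine in $x$, and let $\delta>0$. Choose $r=\operatorname{diam}\X$, $N=\lceil4\Delta/\delta\rceil$ and $\omega=\rho\delta/(24L_0N)$. Then $\E[\bar\phi_\sigma(x(\sigma))-\min_\X\phi_\sigma]\le\delta$. If $\X$ is a polytope, each iteration consists of $k$ linear programs.
\end{enumerate}
\end{theorem}
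\begin{proof} See Appendix \ref{app:alg}. \end{proof}

For Lipschitz Hessians and fixed constants, the method makes $O(\rho^{-1}\epsilon^{-3})$ rounds on a grid of size $O((\rho\epsilon^2)^{-3m})$. Its output is within $O(\rho\epsilon^2)$ of an $\epsilon$-stationary point. In general, Step 1 is a non-convex problem, although it needs no further queries. We return to its cost in Sections \ref{sec:lower} and \ref{sec:convex}.

The noise need not be a multiple of $f$. It is enough that its law changes little under a shift by such a multiple.

\begin{corollary}\label{cor:gauss}
Let $\tilde g=g+\nu\sum_{i=1}^M\xi_ig_i$, where $\nu>0$, the $g_i$ are smooth, and the $\xi_i$ are independent standard Gaussians. Suppose that $f-\sum_ia_ig_i$ does not depend on $y$, for some $a\in\R^M$. Suppose also that $(f,\tilde g)$ satisfies Assumption \ref{ass}, with $p\ge2$ and given constants, with probability at least $1-\beta$.

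Set $\rho=\min\{1,\beta\nu/\|a\|\}$, draw $\sigma$ uniformly from $[0,\rho)$, and run Algorithm 1 on $(f,\tilde g-\sigma f)$ with the parameters \eqref{eq:param}. With probability at least $1-3\beta$, the point $x(\sigma)$ is an $(\epsilon,r)$-solution of \eqref{eq:blo} with LL objective exactly $\tilde g$.
\end{corollary}
\begin{proof} See Appendix \ref{app:alg}. \end{proof}

This covers polynomial data of a given degree with Gaussian noise on every coefficient of $g$. It also covers a random linear term $\nu\langle\xi,y\rangle$ when $f=f_0(x)+\langle a,y\rangle$.

\section{Lower Bounds}\label{sec:lower}
Here the algorithm is given more power. It knows $\sigma$ and may be randomized. A round at $x\in\X$ returns $f$, $g$ and their derivatives up to order $p$ at $(x,y)$ for \emph{every} $y\in\Y$. The bounds therefore apply to all adaptive sampling schemes.

\begin{theorem}\label{thm:lower}
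For every $p\ge2$ there are $c_p,\epsilon_p>0$ with the following property. Let $0<\epsilon\le\epsilon_p$ and $\exp(-\epsilon^{-1/6})\le\rho\le1$. There are a convex compact set $\X$ and a distribution of $C^\infty$ pairs $(f,g)$ on $\X\times[0,1]^2$ such that:
\begin{enumerate}
\item Assumption \ref{ass} holds with $\Delta=L=L_0=1$. All joint derivatives of $f$ and $g$ in $(x,y)$ of order at most $p+1$ are bounded by $1$.
\item For every $\sigma\in[0,\rho]$, every algorithm that makes at most
\[
c_p\,\rho^{-\frac1{p-1}}\,\epsilon^{-\frac{p+1}{p-1}}
\]
rounds outputs an $(\epsilon,1)$-solution of \eqref{eq:pert} with probability at most $1/10$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

By averaging, every such algorithm has a fixed instance on which it fails with probability at least $9/10$ for uniform $\sigma$. Hence the number of rounds in Theorem \ref{thm:upper}(2) is optimal up to a constant factor. The dimension and the diameter of the hard set $\X$ grow as $\epsilon$ decreases, and the upper bound depends on neither.

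The proof has three ideas. First, an extra UL variable is driven to the value that cancels $\sigma$. Second, a follower can enforce a term of size $a$ in the hyperobjective with payoffs of size $\rho a^2$, so small terms can be much rougher than $g$. Third, we build a hard function from terms of geometrically increasing sizes, arranged on a binary tree, with at most two terms of each size active at any point.

\begin{theorem}\label{thm:limits}
Let $\Y=[0,1]^2$.
\begin{enumerate}
\item There is an absolute constant $\epsilon_1>0$ such that, for all $n\ge3$ and $\rho\in(0,1]$, some distribution of pairs $(f,g)$ with $1$-Lipschitz gradients of norm at most $1$ has the following property. For every $\sigma\in[0,\rho]$, an algorithm with $N$ rounds finds an $(\epsilon_1,1/8)$-solution with probability at most $(N+1)e^{-(n-2)/128}$.
\item For every $\sigma\in[0,1]$, it is NP-hard to find a $(1/(5\sqrt n),1/3)$-solution. This holds for $f$ and $g$ quadratic in $x$, with $\Delta$ and $L_0$ polynomial in the input size. The instances do not depend on $\sigma$.
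\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

The exponential dependence on $m$ is also necessary. Take $\X=[-1,1]$, $\Y=[0,1]^m$, $g=0$ and $f=-(2+\theta x)(2\epsilon-\|y-y^*\|)_+$. Here $\theta$ is a random sign and $y^*$ is a random point of a grid with spacing $4\epsilon$. For every $\sigma\ge0$ the only $\epsilon$-stationary point is $x=\theta$. Learning $\theta$ takes $\Omega((4\epsilon)^{-m})$ pointwise queries.

\section{A Perturbation with Convex Subproblems}\label{sec:convex}
Theorem \ref{thm:limits}(2) rules out an efficient implementation of Step 1 in general, unless $\mathrm P=\mathrm{NP}$. A different perturbation avoids this obstacle. The leader also announces a recommendation $c\in\R^m$ with $\|c\|\le2$, and the follower pays a small price for deviating from it:
\begin{equation}\label{eq:prox}\tag{BLO-PROX}
\min_{x\in\X,\ \|c\|\le2,\ y}f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\Y}\{g(x,y')+\kappa\|y'-c\|^2\}.
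\end{equation}
The weight $\kappa<\rho$ can be far too small to make the LL convex. Solutions are defined as before, with UL variable $(x,c)$.

Up to additive constants, the admissible perturbations form the set
\[
\mathcal P_\kappa:=\{y\mapsto\kappa\|y\|^2-2\langle b,y\rangle:\ \|b\|\le2\kappa\}.
\]
Let $\hat f$ and $\hat g$ be the linearizations in $x$ at $\bar x$, and let $\Lambda=L_0+13$. The subproblem $\mathrm M(\bar x,\kappa)$ is
\[
\min_{i\le k,\ x\in B(\bar x,r),\ \pi\in\mathcal P_\kappa}\hat f(x,y^{(i)})
\quad\text{s.t.}\quad
\hat g(x,y^{(i)})+\pi(y^{(i)})\le\hat g(x,y^{(l)})+\pi(y^{(l)})+\Lambda\omega\quad\forall l\le k .
\]
It is always feasible. For fixed $i$ it is a convex program in $(x,b)$.

\begin{theorem}\label{thm:convex}
Suppose Assumption \ref{ass} holds with $p=1$ and $D=1$. Suppose also that $g$ is $C^4$ on $\X\times\{\|y\|\le1\}$, with $\|\nabla_x^2\nabla_yg\|\le L$ and $\|\nabla_x^2\nabla_y^2g\|\le L$. Set
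\[
N=\Big\lceil\frac{8L(6\Delta+10)^2}{\rho\beta^2\epsilon^2}\Big\rceil,\qquad
\tau=\frac\rho N,\qquad r=\sqrt{\frac{2\tau}{L}},\qquad\omega=\frac{\tau^3}{4\Lambda^3}.
\]
Pick $x_0=x_1=x_2\in\X$, and obtain $x_{j+3}$ by solving $\mathrm M(x_j,(j+2)\tau)$ for $j=0,\dots,N-1$. Let $\kappa$ be uniform on $[0,\rho)$ and let $j=\lfloor\kappa/\tau\rfloor$. There is an explicit $c$ such that, with probability at least $1-\beta$, the pair $(x_j,c)$ is an $(\epsilon,r)$-solution of \eqref{eq:prox}.
\end{theorem}
\begin{proof} See Appendix \ref{app:convex}. \end{proof}

Here $r\le\rho\epsilon/(20L)$. The method solves $Nk$ convex programs in $n+m$ variables. For fixed $m$, this number is polynomial in the constants and in $1/(\rho\beta\epsilon)$, and it does not depend on $n$.

\section{Conclusion}
We determined the number of UL queries needed to approach a stationary point of a bilevel problem with a general non-convex follower, after a random perturbation by one scalar. For fixed LL dimension, the total number of queries is polynomial and independent of the UL dimension. Some perturbation is unavoidable: Theorem \ref{thm:lower} with $\sigma=0$ and $\rho=\exp(-\epsilon^{-1/6})$ excludes any polynomial dimension-free bound in the worst case. We leave open the optimal exponent of the grid size, LL constraints that depend on $x$, and whether a random linear term alone suffices for general $f$.

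\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:approach}}\label{app:approach}
\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
\textbf{(a)} The map $s\mapsto V_s(x)$ is concave. If $y\in S_\sigma(x)$, then $V_s(x)\le V_\sigma(x)+(s-\sigma)f(x,y)$ for all $s$. So $f(x,y)$ is a supergradient at $\sigma$. A supergradient is at least the slope of every chord to its right, and at most the slope of every chord to its left. Since $Q_s(x)$ is the slope of the chord over $[s,s+\tau]$, the claim follows.

\textbf{(b)} The first inequality is (a) with $s=0$ and $\tau=\sigma$. For $y_0\in S_0(x)$, optimality of $y$ gives $g(x,y)-g(x,y_0)\le\sigma(f(x,y_0)-f(x,y))\le\sigma\Delta$.

\textbf{(c)} The function $g+sf$ is $3L_0$-Lipschitz in $y$, so restricting it to the grid changes its minimum by at most $3L_0\omega$. At each grid point its Taylor error is at most $3Lr^{p+1}/(p+1)!$.
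\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gap}}]
The graph of $S_\sigma$ is compact, so $\phi_\sigma$ is lower semicontinuous. Let $\hat x$ minimize $\phi_\sigma(x')+(\epsilon/r)\|x'-x\|^2$ over $B(x,r)$. Comparison with $x'=x$ gives
\[
(\epsilon/r)\|\hat x-x\|^2\le G_\sigma(x)\le\epsilon r/4 .
\]
Hence $\|\hat x-x\|\le r/2$, and $\hat x$ is a local minimizer of the same function over $\X$. Therefore $(2\epsilon/r)(x-\hat x)$ is a Fr\'echet subgradient at $\hat x$. Its norm is at most $\epsilon$, which implies $\epsilon$-stationarity.
\end{proof}

\subsection{Proofs of Section \ref{sec:alg}}\label{app:alg}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
\textbf{Part 1.} Put $\mu_j=Q_{(j-1)\tau}(x_j)$. By Proposition \ref{prop}(a), $\mu_j\in[\min f,\max f]$. Since $(j+2)\tau\le2$, Proposition \ref{prop}(c) shows that the model minimized in iteration $j$ is within $2\eta/\tau$ of $Q_{(j+1)\tau}$ on $B(x_j,r)$. Thus
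\[
\mu_{j+2}\le\min_{B(x_j,r)}Q_{(j+1)\tau}+\frac{4\eta}\tau .
\]
For $\sigma\in[j\tau,(j+1)\tau)$, Proposition \ref{prop}(a) gives $\bar\phi_\sigma(x_j)\le\mu_j$ and $Q_{(j+1)\tau}\le\phi_\sigma$. Therefore
\[
G_\sigma(x_j)\le\mu_j-\mu_{j+2}+\frac{4\eta}\tau .
\]
The left side is a difference of monotone functions of $\sigma$, so it is measurable. Now average over $j=0,\dots,N-1$. The differences telescope to $\mu_0+\mu_1-\mu_N-\mu_{N+1}\le2\Delta$.

\textbf{Part 2.} If $16\Delta<\beta\epsilon r$, then $G_\sigma\le\Delta\le\epsilon r/4$ everywhere. Otherwise $N\le32\Delta/(\beta\epsilon r)$. Since $p\ge2$, we also have $\eta\le Lr^{p+1}$. Part 1 gives
\[
\E\,G_\sigma(x(\sigma))\le\frac{\beta\epsilon r}8+\frac{128L\Delta r^p}{\rho\beta\epsilon}\le\frac{\beta\epsilon r}4 .
\]
Markov's inequality and Lemma \ref{lem:gap} complete this part.

\textbf{Part 3.} The Taylor models are exact, so $\eta=3L_0\omega$, and both terms in Part 1 are at most $\delta/2$. Moreover,
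\[
\tau\hat Q_s(x)=\min_i\max_l\big\{(g+(s+\tau)f)(x,y^{(i)})-(g+sf)(x,y^{(l)})\big\}.
\]
For each $i$ this is a maximum of affine functions of $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gauss}}]
Write $g_\xi$ for $\tilde g$, and break ties in Step 1 measurably. Let $\mathcal B$ be the set of pairs $(\sigma,\xi)$ for which Algorithm 1, run on $(f,g_\xi)$, has $G_\sigma(x(\sigma))>\epsilon r/4$. For independent $\sigma$ and $\xi$, Theorem \ref{thm:upper}(2) gives $\Pr[(\sigma,\xi)\in\mathcal B]\le2\beta$.

The functions $g_\xi-\sigma f$ and $g_{\xi-\sigma a/\nu}$ differ by a function of $x$ alone. Such a term changes neither $\hat Q_s$ nor the LL solution sets. So the output has gap at most $\epsilon r/4$ for the LL objective $g_\xi$, unless $(\sigma,\xi-\sigma a/\nu)\in\mathcal B$. For fixed $\sigma$, Pinsker's inequality bounds the total variation distance between $\xi$ and $\xi-\sigma a/\nu$ by $\sigma\|a\|/(2\nu)\le\beta$. The failure probability is therefore at most $3\beta$.
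\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}\label{app:lower}
We use the standard bound $\Pr[\langle w,e\rangle\ge\theta]\le e^{-d\theta^2/2}$ for $w$ uniform on the unit sphere of $\R^d$, $\|e\|\le1$ and $\theta>0$ \cite{ball}. We say that a function has \emph{slope at least $\gamma$} at a point if it decreases at rate at least $\gamma$ per unit distance along some feasible curve from that point. The point is then not $\epsilon$-stationary for any $\epsilon<\gamma$.

All three lower bounds use one construction. Let $\Z$ be convex and compact. Let $F_0$, $A_j$ and $h_j$ be finitely many continuous functions on $\Z$ with $A_j\ge\max\{0,h_j\}$. Let $\chi_j:[0,1]\to[0,1]$ be continuous, attain the value $1$, and be supported in pairwise disjoint open subintervals of $(0,1)$. For $x=(z,u)\in\X:=\Z\times[0,1]$ and $y\in[0,1]^2$, write $q_j=\chi_j(y_1)A_j(z)$ and set
\begin{equation}\label{eq:real}
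f=F_0(z)+\sum_jq_j-2u+(1+3u)y_2,\qquad
g=\rho\Big[\sum_j\big(\tfrac12q_j^2-q_jh_j(z)\big)-uf\Big].
\end{equation}
The function $h_j$ enters the data only through the product $\rho A_jh_j$.

\begin{lemma}\label{lem:real}
Let $\sigma\in[0,\rho]$ and $\epsilon<1$. If $(z,u)$ is $\epsilon$-stationary for $\phi_\sigma$, then $z$ is $\epsilon$-stationary on $\Z$ for
\[
F:=F_0+\max\{0,\max_jh_j\}.
\]
\end{lemma}
\begin{proof}
Put $\theta=\sigma/\rho-u$. Up to terms that do not involve $y$,
\[
\frac{g+\sigma f}\rho=\sum_j\big(\tfrac12q_j^2-q_j(h_j-\theta)\big)+\theta(1+3u)y_2 .
\]
As $y_1$ varies, $(q_j)$ ranges over all vectors with $0\le q_j\le A_j$ and at most one nonzero entry. Let $U_\theta(z)$ be the least value of $\sum_jq_j$ among the minimizers. By the argument for Proposition \ref{prop}(a), $U_\theta$ is nonincreasing in $\theta$.

If $\theta\ge0$, the best choice with index $j$ is $q_j=(h_j-\theta)_+\le A_j$, with value $-q_j^2/2$. Hence $U_\theta=(\max_jh_j-\theta)_+$ for $\theta\ge0$. The optimistic response has $y_2=0$ if $\theta\ge0$, and $y_2=1$ otherwise. Thus
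\[
\phi_\sigma(z,u)=F_0(z)+U_\theta(z)+\begin{cases}-2u,&\theta\ge0,\\ 1+u,&\theta<0.\end{cases}
\]
If $\theta>0$, then $u<1$, and increasing $u$ gives slope at least $1$. If $\theta<0$, then $u>0$, and decreasing $u$ gives slope at least $1$. So $\theta=0$, and then $\phi_\sigma(\cdot,u)=F-2u$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Constants denoted by $C$ depend only on $p$. Take $\delta\in(0,1/8]$ and an integer $H\ge1$, to be fixed in Step 7, such that
\begin{equation}\label{eq:H}
\delta(H+1)^5\le1,\qquad\rho\,\delta^{p+1}2^{H(p-1)}\le1 .
\end{equation}
For $\ell=0,\dots,H$ define
\[
a_\ell=2^{\ell-H},\qquad\lambda_\ell=\frac1{8(1+\min\{\ell,H-\ell\})^2},\qquad
r_\ell=\frac{\lambda_\ell a_\ell}\delta,\qquad M_\ell=32a_\ell\sum_{i\le\ell}\lambda_i .
\]
Then $\sum_\ell\lambda_\ell\le1/2$, $M_\ell\le16a_\ell$ and $M_\ell=2M_{\ell-1}+32\lambda_\ell a_\ell$. Since $\lambda_\ell/\lambda_i\le(1+|i-\ell|)^2$, we also have
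\begin{equation}\label{eq:geom}
\sum_{i\ge\ell-1}r_i^{-1}\le Cr_\ell^{-1}.
\end{equation}

\emph{Step 1: a reward function on a tree.}
Take a complete binary tree with leaves at level $0$ and root $o$ at level $H$. It has $T=2^{H+1}-1$ nodes. Let $d=\lceil128\ln(10T^2)\rceil$. A node $v$ at level $\ell$ carries a variable $z_v\in\R^d$ with $\|z_v\|\le8r_\ell$, and a hidden unit vector $w_v$. The $w_v$ are independent and uniform. Put $\zeta_v=\langle w_v,z_v\rangle/r_\ell\in[-8,8]$.

Fix a nondecreasing $C^\infty$ function $\alpha$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Write $\alpha_{v,i}=\alpha(\zeta_v-i)$ for $i=0,1,2$. For a leaf, set $R_v=P_v=\lambda_0a_0(\zeta_v+8)$. For a node at level $\ell\ge1$, with first child $v'$ and second child $v''$, set
\begin{align*}
P_v&=2M_{\ell-1}\alpha_{v,1}+\lambda_\ell a_\ell(\zeta_v+8)(\alpha_{v,0}+\alpha_{v'',2}),\\
R_v&=(1-\alpha_{v,1})(R_{v'}+\alpha_{v',2}R_{v''})+P_v .
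\end{align*}
As $\zeta_v$ grows, the node switches on its own reward, then replaces the rewards of its subtrees by a constant, and finally unlocks the next node. By induction $0\le P_v\le R_v\le M_\ell$. Since $R_{v'}+\alpha_{v',2}R_{v''}\le2M_{\ell-1}$, induction also shows that $R_v$ is nondecreasing in every coordinate of $\zeta$.

\emph{Step 2: the reward can be increased.}
We claim that if $\zeta_v<4$, then the subtree of $v$ contains a node $e$, at some level $i$, with $\zeta_e<4$ and $\partial R_v/\partial\zeta_e\ge\lambda_ia_i$.

If $v$ is a leaf, or $\zeta_v\ge2$, or $\zeta_{v''}\ge4$, take $e=v$. Otherwise $\alpha_{v,1}=0$ and $\zeta_{v''}<4$. If $\zeta_{v'}<4$, apply induction to $v'$. If $\zeta_{v'}\ge4$, then $\alpha_{v',2}=1$, and we apply induction to $v''$. In each case all other contributions to the derivative are nonnegative. This proves the claim.

Suppose $\zeta_o<4$, and take $e$ from the claim. Move $z_e$ with the feasible velocity $(8r_iw_e-z_e)/(16r_i)$, which has norm at most $1$. Then $\zeta_e$ increases at rate at least $1/(4r_i)$. So $R_o$ increases at rate at least $\delta/4$.

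\emph{Step 3: decomposition by levels.}
Define $\Pi_o=1$, $\Pi_{v'}=\Pi_v(1-\alpha_{v,1})$ and $\Pi_{v''}=\Pi_v(1-\alpha_{v,1})\alpha_{v',2}$. Unrolling the recursion gives
\[
R_o=\sum_\ell\lambda_\ell\Psi_\ell,\qquad\Psi_\ell:=\lambda_\ell^{-1}\sum_{v\text{ at level }\ell}\Pi_vP_v .
\]
With $A_\ell:=32a_\ell/\lambda_\ell$, we claim that
\begin{equation}\label{eq:Psi}
0\le\Psi_\ell\le A_\ell,\qquad\|\nabla^j\Psi_\ell\|\le CA_\ell r_\ell^{-j}\quad(j\le p+1).
\end{equation}

Fix a point and two siblings $v',v''$. If $\zeta_{v'}\ge3$, then $1-\alpha_{v',1}$ vanishes at the point to infinite order, and so does $\Pi_e$ for every proper descendant $e$ of $v'$. If $\zeta_{v'}\le3$, the same holds for $\alpha_{v',2}$ and for every proper descendant of $v''$. By induction from the root, at most two nodes per level have a $\Pi_v$ that does not vanish to infinite order. Since $P_v\le16a_\ell$, the first bound follows.

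For $v$ at level $\ell$, the product $\Pi_v$ has at most two factors from each level $i\ge\ell$. Each factor lies in $[0,1]$ and has $j$-th derivative at most $(C/r_i)^j$. The Leibniz rule and \eqref{eq:geom} give
\[
\|\nabla^j\Pi_v\|\le\Big(C\sum_{i\ge\ell}r_i^{-1}\Big)^j\le Cr_\ell^{-j},\qquad\|\nabla^jP_v\|\le Ca_\ell r_\ell^{-j}.
\]
This proves \eqref{eq:Psi}.

\emph{Step 4: the bilevel instance and its smoothness.}
Add UL variables $t_\ell\in[0,A_\ell]$. Let $\Z$ be the product of these intervals and the balls of Step 1. Apply \eqref{eq:real} with the constants $A_\ell$ and
\[
F_0=-\sum_\ell\lambda_\ell t_\ell,\qquad h_\ell=t_\ell-\Psi_\ell\le A_\ell .
\]
Let the $\chi_\ell$ be rescaled copies of one $C^\infty$ bump, placed on disjoint intervals of lengths $\lambda_\ell$. Then $|\chi_\ell^{(j)}|\le C\lambda_\ell^{-j}$, and at most one $\chi_\ell$ is nonzero near any $y_1$.

We have $a_\ell\lambda_\ell^{-(p+3)}\le C2^{\ell-H}(1+H-\ell)^{2p+6}\le C$. Hence all derivatives of order $0,\dots,p+1$ of $F_0$, $\chi_\ell A_\ell$, $(\chi_\ell A_\ell)^2$ and $\chi_\ell A_\ell t_\ell$ are bounded by $C$. The same follows for $f$ and $uf$.

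The remaining term of $g$ is $\rho\chi_\ell A_\ell\Psi_\ell$. Differentiate it $i$ times in $z$ and $j$ times in $y_1$, with $i+j\le p+1$. By \eqref{eq:Psi}, the result has norm at most
\begin{align*}
C\rho\,a_\ell^2\lambda_\ell^{-2-i-j}(\delta/a_\ell)^i
&\le C\rho\,a_\ell^2\lambda_\ell^{-(p+3)}\big(1+(\delta/a_\ell)^{p+1}\big)\\
&\le C+C\rho\,\delta^{p+1}2^{H(p-1)}\cdot2^{-\ell(p-1)}(1+\ell)^{2p+6}\ \le\ C .
\end{align*}
The last step uses \eqref{eq:H} and $p\ge2$. So $f$, $g$ and their joint derivatives up to order $p+1$ are bounded by a constant $C_*$ that depends only on $p$.

\emph{Step 5: stationary points have $\zeta_o\ge4$.}
Let $F=F_0+\max\{0,\max_\ell h_\ell\}$, and consider a point with $\zeta_o<4$. There are three cases.
\begin{itemize}
\item Some $h_\ell$ is positive. Decrease, at unit rate, every $t_\ell$ with $h_\ell>0$. Then $F$ decreases at rate at least $1-\sum\lambda_\ell\ge1/2$. The slope is at least $1/(2\sqrt{H+1})\ge\delta/2$.
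\item No $h_\ell$ is positive and some $h_\ell$ is negative. Increasing that $t_\ell$ gives slope $\lambda_\ell\ge\delta/8$.
\item All $h_\ell$ vanish. Move as in Step 2 and keep $t_\ell=\Psi_\ell$, so that $F=-R_o$. The speed is at most $1+\sum_\ell\|\nabla\Psi_\ell\|\le1+C\delta\sum_\ell\lambda_\ell^{-2}\le C$, by \eqref{eq:H}. The slope is at least $\delta/(4C)$.
\end{itemize}
All these moves are feasible, because $0\le\Psi_\ell\le A_\ell$. Hence $F$ has slope at least $c_*\delta$ wherever $\zeta_o<4$, for some $c_*\in(0,1)$ that depends only on $p$.

\emph{Step 6: a round reveals at most one hidden vector.}
List the nodes as $v_1,\dots,v_T$ in post-order: the subtree of $v'$, then the subtree of $v''$, then $v$. Thus $v_T=o$. Suppose a point has $\zeta_{v_i}<1$ for all $i\ge j$. We claim that near this point $f$ and $g$ do not change if $w_{v_i}$ is replaced by $0$ for all $i>j$.

For $i\ge j$, the three functions $\alpha_{v_i,\cdot}$ vanish near the point, both before and after the replacement. So for $i>j$, the value $\zeta_{v_i}$ can enter only through the factor $\zeta_{v_i}+8$ in $\Pi_{v_i}P_{v_i}$. If $v_i$ is not a leaf, its second child is $v_{i-1}$, and the factor is multiplied by $\alpha_{v_i,0}+\alpha_{v_{i-1},2}=0$. If $v_i$ is a leaf, then $v_{i-1}$ is a first child and $v_i$ lies in the subtree of its sibling. In that case $\Pi_{v_i}$ contains the factor $\alpha_{v_{i-1},2}=0$. The claim follows.

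Fix $\sigma$ and the random seed of an algorithm with $T-1$ rounds, and count its output as query $T$. Simulate the algorithm, answering query $j$ with $w_{v_i}$ replaced by $0$ for all $i>j$. The $j$-th simulated query depends only on $w_{v_1},\dots,w_{v_{j-1}}$. So for each $i\ge j$, it has $\zeta_{v_i}\ge1$ with probability at most $e^{-d/128}$.

With probability at least $1-T^2e^{-d/128}\ge9/10$, none of these events occurs. By the claim, the simulated and real runs then coincide, and the output has $\zeta_o<1$. Since $r_H=1/(8\delta)\ge1$, every point within distance $1$ of the output has $\zeta_o<2$.

\emph{Step 7: parameters.}
Divide $f$ and $g$ by $2C_*$. This leaves every $S_\sigma$ unchanged and gives the first assertion of the theorem. Set $\delta=4C_*\epsilon/c_*$. An $\epsilon$-stationary point of the scaled problem is $(c_*\delta/2)$-stationary for the unscaled one. By Lemma \ref{lem:real} and Step 5, it has $\zeta_o\ge4$. By Step 6, an algorithm with $T-1$ rounds succeeds with probability at most $1/10$.

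Let $H$ be the largest integer that satisfies the second condition in \eqref{eq:H}. The assumption on $\rho$ gives $H=O(\epsilon^{-1/6})$. So for small $\epsilon_p$ we have $\delta\le1/8$, $H\ge1$ and $\delta(H+1)^5\le1$. Finally,
\[
T-1\ge2^H\ge\tfrac12(\rho\,\delta^{p+1})^{-1/(p-1)} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limits}}]
\textbf{Part 1.} Let $d=n-2$ and $\Z=\{(t,z)\in\R\times\R^d:\|z\|\le t\le1\}$. Let $w$ be a uniform unit vector. Fix a smooth nonincreasing function $\psi$ with $\psi=1$ on $(-\infty,1/4]$, $\psi=-1$ on $[1/2,\infty)$, and $\psi'\le-1$ wherever $|\psi|\le1/2$. Put $\zeta=\langle w,z\rangle/t$. Apply \eqref{eq:real} with one smooth bump and
\[
F_0=-t,\qquad A_1=2t,\qquad h_1=t(1+\psi(\zeta)),\qquad h_1(0,0)=0 .
\]
Then $F=t\psi(\zeta)$. The product $A_1h_1=2t^2(1+\psi(\zeta))$ has gradient $0$ at the origin. Elsewhere on $\Z$ its Hessian is bounded by an absolute constant. So, after division by an absolute constant, $f$ and $g$ have the stated smoothness.

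We check that $F$ has slope at least $1/4$ unless $t=1$ and $\psi(\zeta)\le-1/2$.
\begin{itemize}
\item At the origin, move along $(1,w)$.
\item If $\psi(\zeta)\ge1/2$, move radially inward.
\item If $\psi(\zeta)\le-1/2$ and $t<1$, move radially outward.
\item If $|\psi(\zeta)|<1/2$, then $\zeta<1/2$. Move $z$ with velocity $w-z/t$, which has norm at most $2$. Then $F$ changes at rate $\psi'(\zeta)(1-\zeta)\le-1/2$.
\end{itemize}
By Lemma \ref{lem:real}, for a small absolute $\epsilon_1$ every $\epsilon_1$-stationary point has $\langle w,z\rangle>1/4$. So every $(\epsilon_1,1/8)$-solution has $\langle w,z\rangle>1/8$.

Simulate the algorithm with $\psi\equiv1$. Its $N$ queries and its output are then independent of $w$. With probability at least $1-(N+1)e^{-d/128}$, all of them satisfy $\langle w,z\rangle\le t/8$. In that case the real run is the same, and it fails.

\textbf{Part 2.} Take a 3-CNF formula in $d=n-2$ variables. For $s\in[-1,1]^d$, let the functions $c_j(s)$ consist of $1-s_i^2$ for each variable and $-1-l_1(s)-l_2(s)-l_3(s)$ for each clause. Here each literal $l$ is read as $s_i$ or $-s_i$. Let $v(s)=10\max\{0,\max_jc_j(s)\}$.

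On $\Z=\{(t,z):\|z\|_\infty\le t\le1\}$, apply \eqref{eq:real} with $\rho=1$, piecewise polynomial bumps of equal width, and
\[
F_0=-t,\qquad A_j=20t,\qquad h_j=10t\,c_j(z/t),\qquad h_j(0,0)=0 .
\]
Then $F=t(v(z/t)-1)$. Each $A_jh_j$ is a quadratic polynomial, so $f$ and $g$ are quadratic in $x$. The constants $\Delta$ and $L_0$ are polynomial in the size of the formula.

Suppose $v(s)\le3/2$. Then $|s_i|\ge0.9$ for all $i$. The vector $s^*=\operatorname{sign}(s)$ satisfies the formula, since a false clause would give $c_j(s)\ge1.7$. In the direction $s^*-s$, every positive $c_j$ has derivative at most $-c_j/2$. So if $1/2\le v(z/t)\le3/2$, moving $z$ in this direction gives $F$ slope at least $1/(4\sqrt d)$.

If $v(z/t)>3/2$, or if $v(z/t)<1/2$ and $t<1$, a radial move gives slope at least $1/(2\sqrt{d+1})$. If the formula is satisfiable, the ray through a satisfying assignment gives slope $1/\sqrt{d+1}$ at the origin.

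Let $\epsilon=1/(5\sqrt n)$. If the formula is satisfiable, every $\epsilon$-stationary point of $F$ therefore has $t=1$. If it is not, then $v>3/2$ everywhere, and every such point has $t=0$. By Lemma \ref{lem:real}, an $(\epsilon,1/3)$-solution decides satisfiability.
\end{proof}

\subsection{Proofs of Section \ref{sec:convex}}\label{app:convex}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:convex}}]
Fix a center $\bar x$ and $x\in B(\bar x,r)$, and let $e=\pm(g-\hat g)(x,\cdot)$. Since $Lr^2/2=\tau$, Taylor's theorem gives $|f-\hat f|\le\tau$, $\|\nabla e\|\le\tau$ and $\|\nabla^2e\|\le\tau$. In particular, $\hat g(x,\cdot)+\pi$ is $\Lambda$-Lipschitz on $\Y$ whenever $\pi\in\mathcal P_\kappa$ and $\kappa\le2$.

\emph{Absorbing the linearization error.}
Let $\pi\in\mathcal P_{\kappa_1}$ have coefficient $b$. Let $y\in\Y$ and $\kappa_2\ge\kappa_1+\tau$. Define
\begin{equation}\label{eq:b}
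b'=b+(\kappa_2-\kappa_1)y+\tfrac12\nabla e(y).
\end{equation}
Then $\|b'\|\le2\kappa_2$, so $b'$ defines some $\pi'\in\mathcal P_{\kappa_2}$. Up to a constant, $(\pi'-\pi)(y')=(\kappa_2-\kappa_1)\|y'-y\|^2-\langle\nabla e(y),y'\rangle$. Hence
\begin{equation}\label{eq:absorb}
(\pi'+e-\pi)(y')-(\pi'+e-\pi)(y)\ge\frac\tau2\|y'-y\|^2\qquad\text{for all }y'\in\Y .
\end{equation}

For $j\ge3$, let $(y_j,x_j,\pi_j)$ be the computed solution of $\mathrm M(x_{j-3},(j-1)\tau)$, where $y_j$ is the selected grid point. Let $\mu_j$ be its value. Fix $\kappa\in[j\tau,(j+1)\tau)$.

\emph{The output has value at most $\mu_j+2\tau$.}
Use the center $x_{j-3}$ and $x=x_j$. Apply \eqref{eq:b} with $e=g-\hat g$, $\pi=\pi_j$, $y=y_j$ and $\kappa_2=\kappa$, and set $c=b'/\kappa$. The point $y_j$ minimizes $\hat g+\pi_j$ over $\Y$ up to $2\Lambda\omega$. We have $g+\pi'=(\hat g+\pi_j)+(\pi'+e-\pi_j)$. So by \eqref{eq:absorb}, every exact response $y'$ to $(x_j,c)$ satisfies $\frac\tau2\|y'-y_j\|^2\le2\Lambda\omega$. This means $\|y'-y_j\|\le\tau/\Lambda$, and therefore $f(x_j,y')\le\mu_j+2\tau$.

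\emph{Every nearby feasible point has value at least $\mu_{j+3}-2\tau$.}
Let $x\in B(x_j,r)$ and $\pi\in\mathcal P_\kappa$, and let $y$ minimize $g(x,\cdot)+\pi$. Use the center $x_j$, and apply \eqref{eq:b} with $e=\hat g-g$ and $\kappa_2=(j+2)\tau$. By \eqref{eq:absorb}, $y$ also minimizes $\hat g(x,\cdot)+\pi'$. The grid point nearest to $y$, together with $x$ and $\pi'$, is then feasible for $\mathrm M(x_j,(j+2)\tau)$. Hence $\mu_{j+3}\le f(x,y)+L_0\omega+\tau\le f(x,y)+2\tau$.

\emph{Averaging.}
The local gap of $(x_j,c)$ is thus at most $\mu_j-\mu_{j+3}+4\tau$ for $j\ge3$. For $j\le2$ take $c=0$, and bound the gap by $\Delta$. All $\mu_j$ lie in an interval of length $\Delta+2\tau$. So the expected gap is at most
\[
\frac{3\Delta+3(\Delta+2\tau)}N+4\tau\le\frac{6\Delta+10}N\le\frac{\beta\epsilon r}4 ,
\]
where the last inequality is the choice of $N$. Markov's inequality and Lemma \ref{lem:gap}, with UL variable $(x,c)$, complete the proof.
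\end{proof}

\end{document}
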